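# On infeasible higher-order singular values: a proof by the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Hackbusch and Uschmajew proved that the singular values of the principal matricizations of a real tensor of norm one cannot be prescribed freely. If the vectors prescribed in the first two directions differ (after padding with zeros), and all the others equal $(1,0,\dots,0)$, then a whole neighbourhood of this configuration is infeasible. We derive this theorem, for all orders and mode sizes, from the triangle inequality and the formula for the trace of a matrix power. Cyclic shifts of indices move a tensor power around a closed polygon whose side lengths are explicit functions of the singular values. For a suitable power, the polygon cannot close near such a configuration. The proof uses no compactness, no singular vectors, and no perturbation or comparison theorem for eigenvalues. It also gives an explicit radius for the neighbourhood.

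**Mathematics Subject Classification** 15A18 · 15A42 · 15A69

## 1 Introduction and problem statement

Each of the $d$ indices of a tensor can serve as the row index of a matrix, with the remaining indices labelling the columns. The singular values of these $d$ matrices control the error of low-rank approximation by the higher-order singular value decomposition (HOSVD) [3]. Since the matrices share their entries, one expects their singular values to be related.

Hackbusch and Uschmajew [7] asked which configurations of singular values are *feasible*, that is, attained by some tensor. Their main result [7, Theorem 3.2] exhibits open sets of infeasible configurations: if a tensor is almost of rank one in the directions $3,\dots,d$, its singular values in the first two directions must almost agree. They argue by contradiction. Compactness of the unit sphere gives a limit tensor, continuity of singular values identifies its configuration, and the economic HOSVD reduces it to a matrix. Later work treated perturbations of feasible configurations [6] and inequalities for the largest singular values [4].

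For complex tensors, feasibility is an instance of the quantum marginal problem (see [10]), and that literature, going back to the polygon inequalities for qubits [8], contains other routes to the theorem. For $d=3$ it follows from Klyachko's inequality [9]
$$
\big(\sigma_1^{(3)}\big)^2\le \sum_k \min\big(\sigma_k^{(1)},\sigma_k^{(2)}\big)^2 ,
$$
where $\sigma_k^{(j)}$ is the $k$-th singular value in direction $j$. This was obtained by representation theory. A short proof in Morelli [11, Lemma 2] splits off a dominant singular vector, takes partial traces, and applies Weyl's monotonicity theorem. Another route starts from Audenaert's subadditivity theorem for $q$-entropies [1], which is proved by duality of Schatten norms and majorization. It yields polygon inequalities for power sums of singular values [12].

The purpose of this note is to prove the theorem without any of these tools. We do the following.

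- We attach closed polygons to a tensor of norm one and compute their side lengths by expanding one inner product (Sect. 2.1).
- We deduce [7, Theorem 3.2] in its full generality from the triangle inequality (Sect. 2.2).
- We extract an explicit Euclidean radius for the excluded neighbourhood (Sect. 3). This part is not needed for the theorem.

The closest earlier argument is that of Bernal, Casas and Moreno [2, Sect. 4], who obtain polygon inequalities for the concurrence from a polygon of vectors. This is the case $m=2$ of Lemma 2.1 below. That case does not suffice for the theorem (Sect. 3.2), so we replace the exchange of two copies of the tensor by a cyclic shift of $m$ copies. Expressing the trace of a power through a cyclic shift is also a known device, often called the replica trick; see, e.g., [5]. The resulting inequality (2.1) is itself implied by the stronger ones in [1,12]. Our contribution is its direct proof for every $m$, together with the observation that it is all the theorem requires.

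### 1.1 Definitions and notation

Let $d\ge3$ and $n_1,\dots,n_d\in\mathbb N$ with $n_1\ge n_2$. We mostly keep the notation of [7]. The set of tensors in $\mathbb R^{n_1\times\cdots\times n_d}$ of Frobenius norm one is denoted by $\mathscr S$. For $\mathbf X\in\mathscr S$, the *principal matricization* $M_{\mathbf X}^{(j)}$ has the entry $X_{i_1,\dots,i_d}$ in row $i_j$ and in the column labelled by the other $d-1$ indices.

The vector $\boldsymbol\sigma_{\mathbf X}^{(j)}$ of *mode-$j$ singular values* lists, in nonincreasing order, the square roots of the $n_j$ eigenvalues of
$$
G_{\mathbf X}^{(j)}=M_{\mathbf X}^{(j)}\big(M_{\mathbf X}^{(j)}\big)^{\mathsf T}.
$$
It lies in the set $S_\ge^{(j)}$ of Euclidean unit vectors in $\mathbb R^{n_j}$ with nonnegative, nonincreasing entries. We write $\mathbf e_1=(1,0,\dots,0)$ in every dimension.

For a unit vector $\mathbf s$ and an integer $m\ge2$, put
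$$
p_m(\mathbf s)=\sum_k s_k^{2m}\le 1,\qquad \ell_m(\mathbf s)=\sqrt{2-2p_m(\mathbf s)} .
$$
The function $\ell_m$ is continuous, is unaffected by appending zeros, and vanishes at $\mathbf e_1$. The only property of singular values that we will use is
$$
\operatorname{tr}\Big[\big(G_{\mathbf X}^{(j)}\big)^m\Big]=p_m\big(\boldsymbol\sigma_{\mathbf X}^{(j)}\big). \tag{1.1}
$$

### 1.2 Problem statement

The set of feasible configurations is
$$
\mathfrak F=\big\{(\boldsymbol\sigma_{\mathbf X}^{(1)},\dots,\boldsymbol\sigma_{\mathbf X}^{(d)}) : \mathbf X\in\mathscr S\big\}\subseteq S_\ge^{(1)}\times\cdots\times S_\ge^{(d)} .
$$
We have to show that $\mathfrak F$ misses a neighbourhood of $(\boldsymbol\sigma^{(1)},\boldsymbol\sigma^{(2)},\mathbf e_1,\dots,\mathbf e_1)$ whenever
$$
\boldsymbol\sigma^{(1)}\ne(\boldsymbol\sigma^{(2)},0,\dots,0)\quad\text{in }\mathbb R^{n_1}. \tag{1.2}
$$

## 2 Infeasible configurations

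We first prove an inequality that holds on $\mathfrak F$, and then observe that it fails at the configuration in question.

### 2.1 A closed polygon

**Lemma 2.1** *Let $\mathbf X\in\mathscr S$ and $m\ge2$. The numbers $\ell_m(\boldsymbol\sigma_{\mathbf X}^{(j)})$, $j=1,\dots,d$, are the side lengths of a closed, possibly degenerate, polygon in a Euclidean space. In particular,*
$$
\big|\ell_m(\boldsymbol\sigma_{\mathbf X}^{(1)})-\ell_m(\boldsymbol\sigma_{\mathbf X}^{(2)})\big|\le\sum_{j=3}^d\ell_m(\boldsymbol\sigma_{\mathbf X}^{(j)}). \tag{2.1}
$$

*Proof* Let $T=\mathbf X^{\otimes m}$. This is the unit vector with entries $X_{\mathbf i_1}\cdots X_{\mathbf i_m}$, indexed by the $d\times m$ tables whose columns $\mathbf i_1,\dots,\mathbf i_m$ are multi-indices of $\mathbf X$. Let $C_j$ be the permutation of coordinates induced by replacing the $j$-th row $(a_1,\dots,a_m)$ of each table with $(a_2,\dots,a_m,a_1)$.

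Shifting all $d$ rows only reorders the factors of $X_{\mathbf i_1}\cdots X_{\mathbf i_m}$. Hence the polygon
$$
T,\quad C_1T,\quad C_1C_2T,\quad\dots,\quad C_1\cdots C_dT=T
$$
is closed. Permutations of coordinates preserve norms, so its $j$-th side has length $\|T-C_jT\|_2$.

To compute this length, write $M=M_{\mathbf X}^{(j)}$ and $G=MM^{\mathsf T}$. Split each column $\mathbf i_t$ into its $j$-th entry $a_t$ and the rest $b_t$, and set $a_{m+1}=a_1$. Then
$$
\langle T,C_jT\rangle=\sum_{a_1,\dots,a_m}\ \sum_{b_1,\dots,b_m}\ \prod_{t=1}^m M_{a_t,b_t}M_{a_{t+1},b_t}
=\sum_{a_1,\dots,a_m}\ \prod_{t=1}^m G_{a_t,a_{t+1}}=\operatorname{tr}(G^m). \tag{2.2}
$$
By (1.1), $\|T-C_jT\|_2=\sqrt{2-2\operatorname{tr}(G^m)}=\ell_m(\boldsymbol\sigma_{\mathbf X}^{(j)})$. Finally, no side of a closed polygon is longer than the sum of the others. For the first two sides this is (2.1). $\square$

### 2.2 The theorem of Hackbusch and Uschmajew

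**Theorem 2.2** ([7, Theorem 3.2]) *Let $\boldsymbol\sigma^{(1)}\in S_\ge^{(1)}$ and $\boldsymbol\sigma^{(2)}\in S_\ge^{(2)}$ satisfy (1.2), and put $\boldsymbol\sigma^{(j)}=\mathbf e_1$ for $j\ge3$. Fix any norm on each $\mathbb R^{n_j}$. Then there is an $\epsilon>0$ such that*
$$
\mathfrak F\cap\big(\mathscr O^{(1)}\times\cdots\times\mathscr O^{(d)}\big)=\emptyset
$$
*whenever each $\mathscr O^{(j)}$ is a neighbourhood of $\boldsymbol\sigma^{(j)}$ in $S_\ge^{(j)}$ of diameter at most $\epsilon$.*

*Proof* Let $k$ be the first position at which the two vectors in (1.2) differ, and name them $\mathbf u,\mathbf v$ so that $u_k>v_k$. Since $\mathbf v$ is a nonnegative, nonincreasing unit vector,
$$
p_m(\mathbf u)-p_m(\mathbf v)\ \ge\ u_k^{2m}-\sum_{i\ge k}v_i^{2m}\ \ge\ u_k^{2m}-v_k^{2m-2}\ >\ 0 \tag{2.3}
$$
for large $m$. Fix such an $m$. At the configuration $(\boldsymbol\sigma^{(1)},\dots,\boldsymbol\sigma^{(d)})$, the left side of (2.1) is positive and the right side is zero. As $\ell_m$ is continuous, (2.1) fails for all configurations sufficiently close to this one. By Lemma 2.1, none of them is feasible. $\square$

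*Remark 2.3* The arguments in [7] and [11] are also brief, but both pass from the given tensor to another one, a limit or a dominant slice. They therefore need a theorem that compares the eigenvalues of two different matrices, namely continuity in [7] and Weyl's monotonicity in [11]. They also need singular vectors to carry out the reduction to a matrix, and for $d>3$ the second argument needs a further estimate to merge the directions $3,\dots,d$. All these steps are absent above. Singular values enter only through the identity (1.1), all directions are treated alike, and the only continuity used is that of the square root of a polynomial.

## 3 The size of the excluded neighbourhood

The compactness argument in [7] gives no value for $\epsilon$. The polygon provides one, which we do not claim to be optimal.

### 3.1 An explicit radius

**Proposition 3.1** *In the setting of Theorem 2.2, choose $m\ge2$ such that*
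$$
\Delta=\big|\ell_m(\boldsymbol\sigma^{(1)})-\ell_m(\boldsymbol\sigma^{(2)})\big|>0 .
$$
*If diameters are measured in the Euclidean norm, the conclusion of the theorem holds for every*
$$
0<\epsilon<\frac{\Delta}{2d\sqrt m}.
$$

*Proof* Let $\mathbf s,\mathbf s'\in S_\ge^{(j)}$ and $c=\langle\mathbf s,\mathbf s'\rangle\in[0,1]$. The computation (2.2) is valid for tensors of order two as well. Applied to $T=\operatorname{diag}(\mathbf s)^{\otimes m}$ and $T'=\operatorname{diag}(\mathbf s')^{\otimes m}$, it gives $\ell_m(\mathbf s)=\|T-C_1T\|_2$ and $\ell_m(\mathbf s')=\|T'-C_1T'\|_2$. Moreover,
$$
\|T-T'\|_2^2=2(1-c^m)\le2m(1-c)=m\,\|\mathbf s-\mathbf s'\|_2^2 .
$$
The triangle inequality now yields
$$
|\ell_m(\mathbf s)-\ell_m(\mathbf s')|\le2\|T-T'\|_2\le2\sqrt m\,\|\mathbf s-\mathbf s'\|_2 . \tag{3.1}
$$
So if each of the $d$ vectors $\boldsymbol\sigma^{(j)}$ moves by at most $\epsilon$, the left side of (2.1) still exceeds the right side by at least $\Delta-2d\sqrt m\,\epsilon>0$. $\square$

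A suitable $m$ can always be found in $\{2,\dots,n_1\}$. Indeed, by Newton's identities the first $n_1$ power sums determine $n_1$ numbers up to order, and the squared entries of both vectors in (1.2) sum to one.

*Remark 3.2* All proofs apply to complex tensors. One takes $G=MM^*$ and conjugates the second factor in each product $M_{a_t,b_t}M_{a_{t+1},b_t}$ in (2.2).

### 3.2 An example that needs three copies

Let $d=3$, $n_1=3$, $n_2=2$, and
$$
\boldsymbol\sigma^{(1)}=\frac1{\sqrt6}(2,1,1),\qquad\boldsymbol\sigma^{(2)}=\frac1{\sqrt2}(1,1).
$$
Both vectors have $p_2=1/2$. For $m=2$ the three side lengths at $(\boldsymbol\sigma^{(1)},\boldsymbol\sigma^{(2)},\mathbf e_1)$ are therefore $1,1,0$, and no triangle inequality is violated.

For $m=3$ the power sums are $11/36$ and $1/4$, so that
$$
\Delta=\sqrt{3/2}-\sqrt{25/18}>0.046,\qquad \frac{\Delta}{6\sqrt3}>0.004 .
$$
By Proposition 3.1, Theorem 2.2 holds here with $\epsilon=0.004$ in the Euclidean norm, for every $n_3$.
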